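# Beurling density and the Pontryagin maximum principle under state-action-frequency constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous time optimal control problems on a unit horizon with pointwise constraints on the states and the control actions, in which an arbitrary set of Fourier coefficients of the control must also vanish. The action set is compact and satisfies an interior point condition. Let $\delta$ be the lower uniform (Beurling) density of the forbidden frequencies, counted over all inputs and truncated at 1. We prove three results. a) Every relaxed control obeying the frequency constraints is a limit of such controls that are ordinary outside a set of times of measure $\delta$. b) For convex action sets and twice continuously differentiable data, optimal controls satisfy a first order maximum principle, together with the Legendre–Clebsch condition outside a set of measure $\delta$. c) For convex action sets, optimal controls maximize the Hamiltonian globally up to an integrated error $C\sqrt\delta$, where $C$ depends only on the dimensions and on bounds for the data and their first two state derivatives. If $\delta=0$, the maximization is exact and convexity is not needed. Whatever the forbidden frequencies, $\delta$ cannot be lowered in a) or b) when the action set is a cube. The exponent in c) is optimal for constants of the stated kind.

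## 1. Introduction

An actuator is limited in the values it can produce, and it must often avoid certain frequencies as well. A flexible structure should not be driven at its resonances, and a power converter should not inject certain harmonics. The strongest tools of optimal control are at odds with requirements of the second kind. The chattering lemma, the bang-bang principle and the maximization of the Hamiltonian all rest on switching between control values on small sets of times, and such switching spreads energy over the whole spectrum.

This article determines how much of these tools survives for continuous time nonlinear systems under

- (I) constraints on the states, along the path and at the final time,
- (II) constraints on the control actions at each time, and
- (III) an arbitrary, typically infinite, family of constraints on the control frequencies.

Paruchuri and Chatterjee [PC17] proved a maximum principle under these three types of constraints in discrete time. It was extended to matrix Lie groups in [KPP+18] and to nonsmooth systems in [KPCB19]. As is pointed out in [PC17], its Hamiltonian condition is a first order variational inequality, which becomes a maximization only under convexity assumptions. In continuous time one expects more. If finitely many frequencies are forbidden, the auxiliary state used in the second proof in [PC17] reduces the problem to the classical maximum principle.

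With infinitely many forbidden frequencies the auxiliary state is infinite dimensional, and the standard theory needs further hypotheses. Maximum principles with infinite dimensional targets assume a finite codimension condition [LY95]. Infinite dimensional versions of Lyapunov's convexity theorem [KR68, Kno75] need nonzero admissible perturbations supported in any given set of positive measure. Under (III), it can happen that no nonzero admissible perturbation vanishes on any interval.

We show that the answer is governed by one number, the truncated lower uniform density $\delta$ of the forbidden frequencies. Our central result, Theorem 3.1, is a chattering lemma that respects the frequency constraints exactly and leaves an unrounded set of times of measure at most $\delta$. It holds for every compact action set with an interior point condition. For convex action sets and twice differentiable data it yields two maximum principles. Theorem 3.2 is exact and contains the Legendre–Clebsch condition outside a set of measure $\delta$. Theorem 3.3 gives global maximization up to an error of order $\sqrt\delta$. For *every* choice of forbidden frequencies, Proposition 4.2 gives problems showing that $\delta$ is the best constant in Theorems 3.1 and 3.2.

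In discrete time, the Shapley–Folkman lemma [AE76] bounds the fraction of unrounded stages by the number of constraints per stage, which is an average density. In continuous time only the least constrained long windows of the spectrum matter. Thus $\delta$ can be small, or zero, even when almost all frequencies are forbidden.

The closest earlier work is in harmonic analysis. Nazarov and Olevskii [NO17] built indicator functions with spectrum in a sparse union of long intervals by adding orthogonal, rapidly modulated increments. Kislyakov and Perstneva [KP20] developed this into correction theorems. These papers contain the mechanism of Theorem 3.1 for $\delta=0$ and a single two-valued control, and we borrow their iteration. When $\delta>0$ there are no long free intervals. We then obtain the increments from a dimension count in the spirit of Landau [Lan67] and an extreme point argument. Our multiplier rule is of the type of [Bol75, War72], and the lower bounds use a variant of Beurling's sampling theorem [Beu89, OU16].

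The problem is formulated in §2 and the main results are in §3. Linear systems and sharpness are treated in §4. Appendix A collects prerequisites, and Appendices B–E contain the proofs.

### Notation

We identify $[0,1)$ with $\mathbb T=\mathbb R/\mathbb Z$ and write $|E|$ for Lebesgue measure. We put $e_n(t)=e^{2\pi int}$ and $\hat u(n)=\int_0^1u\,e_{-n}\,dt$, and likewise for measures. The spectrum of $u$ is the support of $\hat u$, and $u^{(k)}$ is the $k$th component of $u$. The Fejér kernel of degree $n$ is $F_n$, the Dirac mass at $v$ is $[v]$, and $\Delta_r$ is the simplex of probability vectors in $\mathbb R^r$. A *window* is a finite set of consecutive integers.

## 2. Problem Setup

Consider the system
$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad t\in[0,1],\tag{2.1}$$
with $x(t)\in\mathbb R^d$ and $u(t)\in\mathbb R^m$, under the following constraints.

(i) *Control constraints*: $u(t)\in U$ for almost every $t$.

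(ii) *State constraints*: $g(t,x(t))\le0$ in $\mathbb R^{n_g}$ for all $t$, and $h(x(1))=0$ in $\mathbb R^{n_h}$. Either may be absent.

(iii) *Frequency constraints*: given arbitrary *stop sets* $\Lambda_k=-\Lambda_k\subset\mathbb Z$,
$$\hat u^{(k)}(n)=0\qquad\text{for }n\in\Lambda_k,\quad k=1,\dots,m.\tag{2.2}$$

Let $\mathcal U$ be the set of measurable controls satisfying (i) and (iii). The optimal control problem is
$$\underset{u\in\mathcal U}{\text{minimize}}\quad J(u)=\int_0^1c(t,x(t),u(t))\,dt\qquad\text{subject to (2.1) and (ii).}\tag{2.3}$$
We assume throughout:

- **(2.3-a)** $U$ is compact, and the interior of $\operatorname{conv}U$ contains a point $u^\circ$ such that $u^{\circ(k)}=0$ whenever $0\in\Lambda_k$.
- **(2.3-b)** The functions $f,c,g,h$ and their first two derivatives in $x$ are continuous, and $|f(t,x,v)|\le\mathrm{const}\,(1+|x|)$.

The *load* of a window $W$ is $\sum_k\#(\Lambda_k\cap W)$. Let $\mathsf n(L)$ be the least load of a window of length $L$. This sequence is superadditive, so we may define
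$$D=\lim_{L\to\infty}\frac{\mathsf n(L)}L=\sup_L\frac{\mathsf n(L)}L,\qquad \delta=\min\{D,1\}.$$

**Remark 2.1.** Let $m=1$. Forbidding every $q$th harmonic gives $\delta=1/q$, and a finite pass band gives $\delta=1$. Allowing only $0$ and the windows $\pm[2^j,2^j+j]$ gives $\delta=0$, although the stop set has average density one. In this last case Jensen's formula shows that two distinct members of $\mathcal U$ cannot agree on any interval, so there are no needle variations.

A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on $U$. Its trajectory $x_\nu$ and its cost $J(\nu)$ are defined by averaging $f$ and $c$ against $\nu_t$. An ordinary control $u$ is identified with $([u(t)])$. We use the weak norm
$$\|\nu\|_w=\sum_j2^{-j}\Big|\int_0^1\!\!\int_U\varphi_j(t,v)\,\nu_t(dv)\,dt\Big|,$$
where $(\varphi_j)$ is dense in the unit ball of $C([0,1]\times U)$. Let $\mathcal R$ be the set of relaxed controls whose barycenter $\bar\nu(t)=\int v\,\nu_t(dv)$ satisfies (2.2). Put
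$$S(\nu)=\{t:\nu_t\text{ is not a Dirac mass}\}.$$

## 3. Main Results

**Theorem 3.1 (Chattering under frequency constraints).** *Let $\nu^1,\dots,\nu^s\in\mathcal R$ and $\varepsilon>0$. There is a continuous map $\Delta_s\ni\theta\mapsto\tilde\nu^\theta\in\mathcal R$ such that*
$$\Big\|\tilde\nu^\theta-\sum_j\theta_j\nu^j\Big\|_w\le\varepsilon\qquad\text{and}\qquad|S(\tilde\nu^\theta)|\le\delta\qquad\text{for every }\theta.$$
*In particular, the relaxed controls $\nu\in\mathcal R$ with $|S(\nu)|\le\delta$ are dense in $\mathcal R$.*

Now let $(x^*,u^*)$ be an optimal state-action trajectory for (2.3). Consider $\eta^c\in\mathbb R$, $\eta^h\in\mathbb R^{n_h}$, an $\mathbb R^{n_g}$-valued measure $\eta^g$ on $[0,1]$, and a bounded measurable function $p:[0,1]\to\mathbb R^d$. Let $\mu$ be an $\mathbb R^m$-valued measure on $\mathbb T$ with Lebesgue decomposition $\mu_a\,dt+\mu_s$. Define the Hamiltonian
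$$H(t,x,v)=\langle p(t),f(t,x,v)\rangle-\eta^cc(t,x,v)-\langle\mu_a(t),v\rangle .$$
Derivatives written without state or control arguments are evaluated along $(x^*,u^*)$. We call $(\eta^c,\eta^h,\eta^g,p,\mu)$ a *lift* if it satisfies:

- **(PMP-i)** non-negativity: $\eta^c\ge0$ and $\eta^g\ge0$;
- **(PMP-ii)** non-triviality: $\eta^c+\sum_j|\eta^h_j|+\sum_j\eta^g_j([0,1])=1$;
- **(PMP-iii)** adjoint dynamics and transversality:
$$p(t)=-h_x^\top\eta^h+\int_t^1H_x(t')\,dt'-\int_{[t,1]}g_x^\top\,d\eta^g;$$
- **(PMP-iv)** spectral condition: the spectrum of $\mu^{(k)}$ lies in $\Lambda_k$ for each $k$.

Put $\sigma(\mu)=\int\max_{v\in U}\langle-\tfrac{d\mu_s}{d|\mu_s|},v\rangle\,d|\mu_s|$. A lift has three *defects*:
$$\mathcal D_H=\int_0^1\Big(\max_{v\in U}H(t,x^*(t),v)-H(t,x^*(t),u^*(t))\Big)dt,$$
$$\mathcal D_g=-\int\langle g(t,x^*(t)),d\eta^g\rangle,\qquad\mathcal D_F=\sigma(\mu)-\int_0^1\langle\mu_a,u^*\rangle\,dt .$$
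All three are non-negative; for $\mathcal D_F$ see Lemma A.2.

**Theorem 3.2 (Maximum principle with a Legendre–Clebsch condition).** *Suppose that $U$ is convex, and that $f,c$ have continuous derivatives up to order two in $(x,v)$ for $v$ near $U$. Then every optimal state-action trajectory has a lift satisfying:*

- **(PMP-v)** *complementary slackness: $\mathcal D_g=\mathcal D_F=0$;*
- **(PMP-vi)** *first order condition: for almost every $t$,*
$$\langle H_v(t),v-u^*(t)\rangle\le0\qquad\text{for all }v\in U;$$
- **(PMP-vii)** *Legendre–Clebsch condition: for all $t$ outside a set of measure at most $\delta$,*
$$\langle H_{vv}(t)\,b,b\rangle\le0\qquad\text{whenever }u^*(t)\pm b\in U.$$

**Theorem 3.3 (Global Hamiltonian maximization).** *Suppose that $U$ is convex or that $\delta=0$. Then every optimal state-action trajectory has a lift with*
$$\mathcal D_H+\mathcal D_g+\mathcal D_F\le C\sqrt\delta .$$
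*The constant $C$ depends only on the dimensions and on bounds for $f,c,g,h$ and their first two $x$-derivatives on $[0,1]\times X\times U$, where $X$ is a closed ball containing all relaxed trajectories. It does not depend on the stop sets.*

The proofs are in Appendices B and C. The two theorems may produce different lifts.

**Remark 3.4.** The measure $\mu$ corresponds to the frequency multiplier of [PC17], and (PMP-vi) to the Hamiltonian condition there. Here $\mu$ does not enter the non-triviality condition. Its singular part cannot be omitted, even if $\delta=0$ (Proposition 4.4).

**Remark 3.5.** Suppose that $f$ is affine in $v$, that $c_{vv}$ is negative definite, and that $\eta^c>0$. Then (PMP-vii) says that $u^*(t)$ is an extreme point of $U$ outside a set of measure $\delta$.

**Remark 3.6.** For $\delta=1$, and in particular for band-limited controls, Theorem 3.1 and (PMP-vii) say nothing. By Proposition 4.2 this is unavoidable.

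When the state enters affinely, the error in Theorem 3.3 is linear in $\delta$. Measure the non-concavity of the Hamiltonian by
$$\rho=\sup_{t,\pi}\Big(\int_UH(t,x^*(t),v)\,\pi(dv)-H(t,x^*(t),\bar\pi)\Big),$$
where $U$ is convex and $\pi$ ranges over the probability measures on $U$. This number does not depend on $\mu$.

**Corollary 3.7.** *Let $U$ be convex, $f=A(t)x+f_0(t,v)$ and $c=\langle a(t),x\rangle+c_0(t,v)$, and let $g$ and $h$ be absent. Then every optimal state-action trajectory has a lift with $\eta^c=1$ and $\mathcal D_H+\mathcal D_F\le\rho\,\delta$.*

**Corollary 3.8.** *Fix the stop sets. All optimal trajectories of all problems (2.3) have lifts with vanishing defects if and only if $\delta=0$, that is, if and only if $\mathbb Z\setminus\bigcup_k\Lambda_k$ contains arbitrarily long windows.*

## 4. Linear systems and sharpness

### 4.1. Bang-bang and sparse controls

Consider $\dot x=A(t)x+B(t)u$, $x(0)=x_0$, with continuous coefficients. Let $U$ be a finite set satisfying (2.3-a), such as $\{-1,1\}^m$. Let $\mathcal U'$ consist of the $\operatorname{conv}U$-valued controls satisfying (2.2), and let $\mathcal A$ be the set of their final states.

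**Proposition 4.1.** *Let $\xi$ be an interior point of $\mathcal A$.*

(a) *Some $u\in\mathcal U'$ reaches $\xi$ and takes values in $U$ outside a set of measure $\delta$.*

(b) *Let $m=1$ and $U=\{-1,0,1\}$. Let $V_0(\xi)$ and $V_1(\xi)$ be the infima of $|\{u\ne0\}|$ and of $\int_0^1|u|$ over the controls in $\mathcal U'$ that reach $\xi$. Then $V_1(\xi)\le V_0(\xi)\le V_1(\xi)+\delta$.*

Part (b) is a frequency constrained form of the $L^0$–$L^1$ equivalence of [NQN16]. Both bounds are sharp for $\dot x=u$, $x_0=0$, $U=\{-1,0,1\}$ and $\Lambda_1=q\mathbb Z\setminus\{0\}$. For this stop set, (2.2) is equivalent to
$$\sum_{j=0}^{q-1}u(t+j/q)=q\int_0^1u\qquad\text{for almost every }t.\tag{4.1}$$
If $0<\xi<1/q$, then $u$ must take non-integer values on a set of measure at least $1/q=\delta$, while $V_1(\xi)=\xi$ can be arbitrarily small.

### 4.2. Sharpness

In this subsection the system is $\dot x=u$, $x_0=0$, and $g$ and $h$ are absent.

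**Proposition 4.2.** *Let the stop sets be arbitrary, $U=[-1,1]^m$, and $0<\tau<\delta$.*

(a) *There is a smooth cost $c(t,v)$ for which $u^*=0$ is the unique optimal control and every lift has the following properties: $\rho\le1$, $\mathcal D_H\ge\tau$, and $H_{vv}(t)$ has a positive eigenvalue for all $t\in[0,\tau]$.*

(b) *There is $\nu\in\mathcal R$ such that $\liminf_n|S(\nu^n)|\ge\tau$ whenever $\nu^n\to\nu$ in $\mathcal R$.*

Thus, for each fixed family of stop sets, $\delta$ is the best constant in Theorem 3.1, in (PMP-vii) and in Corollary 3.7.

**Proposition 4.3.** *Let $m=1$, $U=[0,1]$ and $\Lambda_1=q\mathbb Z\setminus\{0\}$ with $q\ge2$. There is a continuous function $\ell$ with $|\ell|\le1$ such that $u^*=0$ is optimal for $c=\ell(t,v)+2xv$, and every lift has $\mathcal D_H+\mathcal D_F\ge\sqrt{\delta/32}$.*

One constant $C$ in Theorem 3.3 serves all these problems, so the exponent $1/2$ there cannot be increased.

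**Proposition 4.4.** *There is a problem with $m=2$, $\delta=0$ and convex $U$ that has an optimal control for which every lift with $\mathcal D_H=0$ has $\mu_s\ne0$.*

## Appendix A. Facts about Relaxed Controls

We use the following standard facts [War72]. The relaxed controls form a compact convex set for $\|\cdot\|_w$. The map $\nu\mapsto\iint\varphi\,d\nu_t\,dt$ is continuous whenever $\varphi$ is bounded, measurable in $t$ and continuous in $v$. The maps $\nu\mapsto J(\nu)$ and $\nu\mapsto x_\nu\in C([0,1];\mathbb R^d)$ are continuous. In particular, $\mathcal R$ is compact and convex.

**Lemma A.1.** *The controls $\sum_{i=1}^r\lambda_i(t)[v_i]\in\mathcal R$, where the $v_i\in U$ need not be distinct and the $\lambda_i$ are strictly positive trigonometric polynomials, are dense in $\mathcal R$.*

*Proof.* By (2.3-a), $u^\circ$ is interior to the convex hull of finitely many points $w_j\in U$. Hence there are $r_0>0$ and affine functions $\ell_j$, positive on $\{|y|\le r_0\}$, with $\sum\ell_j=1$ and $\sum\ell_j(y)w_j=u^\circ+y$.

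Let $\nu\in\mathcal R$ and $0<\beta<1$. Partition $U$ into finitely many Borel sets $U_i\ni v_i$ of diameter at most $\beta r_0$. Let $\lambda_i$ be the convolution of $F_n$ with $t\mapsto\nu_t(U_i)$. Each $\lambda_i$ is strictly positive or identically zero, and we discard those that are zero. The trigonometric polynomial $y=F_n*\bar\nu-\sum\lambda_iv_i$ satisfies $|y|\le\beta r_0$. The control
$$(1-\beta)\sum_i\lambda_i[v_i]+\beta\sum_j\ell_j\big((1-\beta)y/\beta\big)[w_j]$$
has the required form, and its barycenter $(1-\beta)F_n*\bar\nu+\beta u^\circ$ satisfies (2.2). It tends to $F_n*\nu$ as $\beta\to0$, and $F_n*\nu\to\nu$ as $n\to\infty$. ∎

The next lemma is convex duality; compare [Roc71].

**Lemma A.2.** *If $\mu$ satisfies (PMP-iv) and $\nu\in\mathcal R$, then $\int\langle\mu_a,\bar\nu\rangle\,dt\le\sigma(\mu)$. Moreover, if $\varphi(t,v)$ is bounded, measurable in $t$ and continuous in $v$, then*
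$$\max_{\nu\in\mathcal R}\iint\varphi\,d\nu_t\,dt=\min_\mu\Big\{\int_0^1\max_{v\in U}\big(\varphi(t,v)-\langle\mu_a(t),v\rangle\big)dt+\sigma(\mu)\Big\},$$
*where $\mu$ ranges over the measures satisfying (PMP-iv).*

*Proof.* By (2.2) and (PMP-iv), $\int\langle F_n*\bar\nu,d\mu\rangle=0$. Since $F_n*\bar\nu$ takes values in $\operatorname{conv}U$, this gives $\int\langle\mu_a,F_n*\bar\nu\rangle\,dt\le\sigma(\mu)$. Letting $n\to\infty$ proves the first assertion, and with it the inequality "$\le$".

Let $M$ be the left side. Let $\vartheta$ range over the $\mathbb R^m$-valued trigonometric polynomials satisfying (PMP-iv), and let $\nu$ range over all relaxed controls. The minimax theorem for separately continuous affine functions, with one set compact, gives
$$M=\max_\nu\inf_\vartheta\iint(\varphi-\langle\vartheta,v\rangle)\,d\nu_t\,dt=\inf_\vartheta\int\max_{v\in U}(\varphi-\langle\vartheta,v\rangle)\,dt .$$
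The last integrand is at least $-\|\varphi\|_\infty-\langle\vartheta,u^\circ\rangle+r_0|\vartheta|$, and $\int\langle\vartheta,u^\circ\rangle\,dt=0$. A minimizing sequence is therefore bounded in $L^1$. A subsequence converges weak* to a measure $\mu$ satisfying (PMP-iv).

For $v_1,\dots,v_r\in U$ and continuous $\lambda:\mathbb T\to\Delta_r$, passage to the limit gives
$$\int\sum_i\lambda_i\,\varphi(t,v_i)\,dt-\int\Big\langle\sum_i\lambda_iv_i,d\mu\Big\rangle\le M.$$
By Lusin's theorem for $dt+|\mu|$, this extends to Borel $\lambda$. Hence $\int\varphi(t,v(t))\,dt-\int\langle v,d\mu\rangle\le M$ for finitely valued Borel maps $v:\mathbb T\to U$, and by bounded convergence for all Borel maps. On a Lebesgue null set carrying $\mu_s$, choose $v(t)$ measurably to attain the maximum in the definition of $\sigma(\mu)$. Elsewhere choose it to maximize $\varphi(t,v)-\langle\mu_a(t),v\rangle$. This proves "$\ge$". ∎

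## Appendix B. Proof of Theorem 3.1

**Lemma B.1.** *For all $L,R\in\mathbb N$, some window of length $L$ in $(R,\infty)$ has load at most $DL$.*

*Proof.* Otherwise all these windows, and by symmetry their reflections, have load at least $\lfloor DL\rfloor+1$. Every window of length $L'$ contains at least $(L'-2R-1)/L-2$ disjoint ones among them. Letting $L'\to\infty$ gives $D\ge(\lfloor DL\rfloor+1)/L>D$. ∎

Fix $v_1,\dots,v_r\in U$. Let $\mathcal X$ be the convex set of trigonometric polynomials $\lambda:\mathbb T\to\Delta_r$ with strictly positive coordinates such that $\sum\lambda_iv_i$ satisfies (2.2). For $0<\alpha<1$ and measurable $\lambda:\mathbb T\to\Delta_r$ put
$$I_\alpha(\lambda)=\int_0^1\min\Big\{1,\frac{1-\max_i\lambda_i(t)}\alpha\Big\}\,dt .$$
The integrand is a concave Lipschitz function of $\lambda(t)$. As $\alpha\downarrow0$, the integral increases to $|\{\max_i\lambda_i<1\}|$.

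The following lemma is the heart of the proof. Its constant depends neither on $\lambda$ nor on $R$.

**Lemma B.2.** *There is $\kappa=\kappa(\alpha,r)>0$ with the following property. Let $\lambda\in\mathcal X$ satisfy $I_\alpha(\lambda)\ge\delta+5\alpha$, and let $R\in\mathbb N$. Then there is an $\mathbb R^r$-valued trigonometric polynomial $w$ with spectrum outside $[-R,R]$ such that $\sum w_iv_i$ satisfies (2.2) and*
$$\sum_iw_i=0,\qquad|w_i|\le\tfrac12\lambda_i\ \text{ for all }i,\qquad\|w\|_2\ge\kappa .$$

*Proof.* The hypothesis forces $\delta=D<1$. Put $\beta=\alpha^2/r$, and let $E$ be the open set where at least two coordinates of $\lambda$ exceed $\beta$. Outside $E$ the integrand of $I_\alpha$ is at most $\alpha$, so $|E|\ge D+4\alpha$. Hence, for large odd $M$, the set $G=\{j\in\mathbb Z/M\mathbb Z:j/M\in E\}$ has at least $(D+3\alpha)M$ elements.

For $j\in G$ pick two coordinates of $\lambda(j/M)$ that exceed $\beta$. Let $d_j\in\mathbb R^r$ have entries $1$ and $-1$ in these places and $0$ elsewhere. For $j\notin G$ put $d_j=0$. Then $|d_{j,i}|\le\lambda_i(j/M)/\beta$ for all $i,j$.

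*Wave packets.* Choose a Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac{1+\alpha}2,\frac{1+\alpha}2]$. The number
$$B=\sup_{y\in\mathbb R}\sum_{j\in\mathbb Z}(1+|y-j|)\,|\psi(y-j)|$$
is finite and depends only on $\alpha$. For $z\in\mathbb C^G$ define the 1-periodic function
$$a_z(t)=\sum_{j\in\mathbb Z}z_jd_j\,\psi(Mt-j),$$
where the indices of $z_jd_j$ are read modulo $M$. Its Fourier coefficients are
$$\hat a_z(n)=\frac{\hat\psi(n/M)}M\sum_{j\in G}z_jd_j\,e^{-2\pi inj/M}.$$
So $a_z$ has degree at most $K=\lfloor(1+\alpha)M/2\rfloor$. Parseval's identity on $\mathbb Z/M\mathbb Z$, applied to the frequencies $|n|<M/2$, gives
$$\|a_z\|_2^2\ge\frac2M\sum_{j\in G}|z_j|^2.\tag{B.1}$$
If $\max|z_j|\le1$ and $M$ is large, the strict positivity of $\lambda_i$ gives
$$|a_{z,i}(t)|\le\frac1\beta\sum_{j\in\mathbb Z}\lambda_i(j/M)\,|\psi(Mt-j)|\le\frac B\beta\Big(\lambda_i(t)+\frac{\|\lambda_i'\|_\infty}M\Big)\le\frac{2B}\beta\lambda_i(t).\tag{B.2}$$

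*Counting.* By Lemma B.1 there is a window $[N-K,N+K]\subset(R,\infty)$ with load at most $D(2K+1)$. For large $M$ this is at most $(D+2\alpha)M$. Requiring that $e_N\sum_ia_{z,i}v_i$ satisfy (2.2) imposes at most that many complex linear conditions on $z$. Their solution space $Y$ therefore has dimension at least $\alpha M$.

*An extreme point.* Let $z$ maximize $\sum|z_j|^2$ on $\{z\in Y:\max|z_j|\le1\}$. At least $\dim Y$ coordinates of $z$ have modulus one. Indeed, otherwise some nonzero $z'\in Y$ vanishes at all the coordinates of modulus one. For small $\varepsilon>0$ both $z\pm\varepsilon z'$ are then feasible, and one of them has larger norm than $z$. By (B.1), $\|a_z\|_2^2\ge2\alpha$.

Put $w=\frac\beta{4B}\operatorname{Re}(a_ze_N)$. The stop sets are symmetric, so $\sum w_iv_i$ satisfies (2.2). The entries of each $d_j$ sum to zero, so $\sum w_i=0$. The bound $|w_i|\le\lambda_i/2$ follows from (B.2). Finally, $a_ze_N$ and its conjugate are orthogonal, so $\|w\|_2\ge\beta\sqrt\alpha/(4B)=:\kappa$. ∎

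A *polynomial family* is a map $\Delta_s\ni\theta\mapsto\lambda^\theta\in\mathcal X$ of bounded degree whose coefficients are continuous in $\theta$. Two functions *agree up to $R$* if their Fourier coefficients coincide on $[-R,R]$. Given a polynomial family and $\alpha$, all sufficiently large $R$ satisfy
$$I_\alpha(\lambda')\le I_\alpha(\lambda^\theta)+\alpha\quad\text{whenever }\theta\in\Delta_s\text{ and }\lambda':\mathbb T\to\Delta_r\text{ agrees with }\lambda^\theta\text{ up to }R.\tag{B.3}$$
Indeed, Jensen's inequality gives $I_\alpha(\lambda')\le I_\alpha(F_R*\lambda')=I_\alpha(F_R*\lambda^\theta)$, and $F_R*\lambda^\theta\to\lambda^\theta$ uniformly in $t$ and $\theta$.

**Proposition B.3.** *Given a polynomial family $\lambda^\theta$, $\alpha\in(0,1)$ and $R\in\mathbb N$, there is a polynomial family $\tilde\lambda^\theta$ that agrees with it up to $R$ and satisfies $I_\alpha(\tilde\lambda^\theta)\le\delta+6\alpha$ for all $\theta$.*

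*Proof.* We construct polynomial families $\lambda^{\theta,n}$, starting from $\lambda^{\theta,0}=\lambda^\theta$. Given the $n$th family, choose $R_n$ larger than $R$, than the preceding $R_j$ and than the degree of the family, and such that (B.3) holds for it. Put
$$\Theta_n=\{\theta:I_\alpha(\lambda^{\theta,n})\ge\delta+5\alpha\},\qquad O_\theta=\{\theta':\lambda^{\theta',n}_i(t)>\tfrac12\lambda^{\theta,n}_i(t)\text{ for all }i,t\}.$$
The sets $O_\theta$ with $\theta\in\Theta_n$, together with $\Delta_s\setminus\Theta_n$, form an open cover of $\Delta_s$. Triangulate $\Delta_s$ so finely that the star of each vertex $l$ lies in one member of the cover. Let $\phi_l$ be the barycentric coordinates of the triangulation.

If the star of $l$ misses $\Theta_n$, put $w^l=0$. Otherwise the star lies in some $O_{\theta(l)}$ with $\theta(l)\in\Theta_n$, and we take $w^l$ from Lemma B.2 applied to $\lambda^{\theta(l),n}$. Choosing these one after another, we make their spectra disjoint from each other and from $[-R_n,R_n]$. Define
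$$\lambda^{\theta,n+1}=\sum_l\phi_l(\theta)\,(\lambda^{\theta,n}+w^l).$$
This is a polynomial family, because $\lambda^{\theta,n}+w^l\in\mathcal X$ whenever $\phi_l(\theta)>0$. By orthogonality,
$$\|\lambda^{\theta,n+1}\|_2^2=\|\lambda^{\theta,n}\|_2^2+\sum_l\phi_l(\theta)^2\|w^l\|_2^2 .$$
At most $s$ of the $\phi_l(\theta)$ are nonzero, so the last sum is at least $\kappa^2/s$ for $\theta\in\Theta_n$.

Fix $n_0>s/\kappa^2$. Functions with values in $\Delta_r$ have norm at most one, so each $\theta$ lies outside $\Theta_n$ for some $n<n_0$. Since $\lambda^{\theta,n_0}$ agrees with $\lambda^{\theta,n}$ up to $R_n$, (B.3) gives $I_\alpha(\lambda^{\theta,n_0})\le\delta+6\alpha$. ∎

*Proof of Theorem 3.1.* Approximate each $\nu^j$ by Lemma A.1 and concatenate the lists of points. Mix the approximations with weights $(1-\beta)\theta_j+\beta/s$, where $\beta>0$ is small. This gives points $v_i$ and a polynomial family $\lambda^{\theta}$ such that $\sum_i\lambda^{\theta}_i[v_i]$ is within $\varepsilon/2$ of $\sum_j\theta_j\nu^j$ for all $\theta$. By Parseval's identity there is $R_0$ such that any two $\Delta_r$-valued functions that agree up to $R_0$ define relaxed controls within $\varepsilon/2$ of each other.

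Apply Proposition B.3 successively for $n=1,2,\dots$, with $\alpha_n=2^{-n}$ and integers $R_0<R_1<R_2<\cdots$. Take $R_{n+1}$ so large that (B.3) holds, with $\alpha_n$, for the family produced at step $n$.

Each Fourier coefficient is eventually independent of $n$, from an index that does not depend on $\theta$. The families therefore converge weakly in $L^2$ to functions $\tilde\lambda^\theta:\mathbb T\to\Delta_r$ whose Fourier coefficients are continuous in $\theta$. Hence $\tilde\nu^\theta=\sum_i\tilde\lambda_i^\theta[v_i]$ lies in $\mathcal R$, is continuous in $\theta$, and is within $\varepsilon$ of $\sum_j\theta_j\nu^j$. By (B.3), $I_{\alpha_n}(\tilde\lambda^\theta)\le\delta+7\alpha_n$ for every $n$. Letting $n\to\infty$ gives $|S(\tilde\nu^\theta)|\le\delta$. ∎

## Appendix C. Proofs of the Maximum Principles

### C.1. A multiplier rule

Give $Z=\mathbb R\times\mathbb R^{n_h}\times C([0,1];\mathbb R^{n_g})$ the maximum norm, and put
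$$\Psi(\nu)=\big(J(\nu)-J(u^*),\;h(x_\nu(1)),\;g(\cdot,x_\nu)\big)\in Z .$$
Let $\mathcal K=\{(a,0,b)\in Z:a\ge0,\ b\ge0\}$, so that $\Psi(u^*)\in-\mathcal K$. The triples $\eta=(\eta^c,\eta^h,\eta^g)$ satisfying (PMP-i) and (PMP-ii) are exactly the unit functionals on $Z$ that are non-negative on $\mathcal K$. They form a weak* compact set $\mathcal M$.

Write $\mathbf f=(f,c)$. For a function $\varphi(t,x,v)$ put
$$\mathsf d_\nu\varphi(t)=\int\varphi(t,x^*(t),v)\,\nu_t(dv)-\varphi(t,x^*(t),u^*(t)).$$
For bounded measurable $\xi=(\xi^f,\xi^c):[0,1]\to\mathbb R^d\times\mathbb R$, put $|\xi|_*=\max_t|\int_0^t\xi|$ and
$$\mathsf L\xi=\Big(\int_0^1(\langle c_x,y\rangle+\xi^c)\,dt,\;h_x\,y(1),\;g_x\,y\Big),\qquad\text{where }\dot y=f_xy+\xi^f,\quad y(0)=0 .$$

The difference $z=x_\nu-x^*$ is $O(|\mathsf d_\nu\mathbf f|_*)$ by Gronwall's inequality, and it satisfies $\dot z=f_xz+\mathsf d_\nu f+(\mathsf d_\nu f_x)z+O(|z|^2)$. Gronwall's inequality and Taylor's formula thus give $\|\mathsf L\xi\|\le C_0|\xi|_*$ and
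$$\|\Psi(\nu)-\Psi(u^*)-\mathsf L\,\mathsf d_\nu\mathbf f\|\le C_0|\mathsf d_\nu\mathbf f|_*\big(|\mathsf d_\nu\mathbf f|_*+\|\mathsf d_\nu\mathbf f_x\|_\infty\big),\tag{C.1}$$
$$\|\Psi(\nu)-\Psi(\nu')\|\le C_0\int_0^1\max_{x\in X}\Big|\int\mathbf f(t,x,v)\,(\nu_t-\nu'_t)(dv)\Big|\,dt .\tag{C.2}$$
Here and below, $C_0,C_1,C_2$ depend only on the quantities listed in Theorem 3.3.

Each $\eta\in\mathcal M$ determines $p$ through the linear equation (PMP-iii), which does not involve $\mu$. Computing $\int\langle p,\dot y\rangle\,dt$ by Fubini's theorem gives
$$\langle\eta,\Psi(u^*)+\mathsf L\xi\rangle=-\mathcal D_g-\int_0^1\big(\langle p,\xi^f\rangle-\eta^c\xi^c\big)\,dt.\tag{C.3}$$
Put $H^0=\langle p,f\rangle-\eta^cc$. Lemma A.2 gives
$$\min_\mu\,(\mathcal D_H+\mathcal D_F)=\max_{\nu\in\mathcal R}\int_0^1\mathsf d_\nu H^0\,dt.\tag{C.4}$$

**Lemma C.1.** *Let $\mathcal V\subset Z$ and $\Gamma_0\ge0$. Suppose that for all $y^1,\dots,y^s\in\mathcal V$ and $\Gamma>\Gamma_0$ there are $\varepsilon\in(0,1]$ and a $\|\cdot\|_w$-continuous map $\Delta_s\ni\theta\mapsto u^\theta\in\mathcal U$ with*
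$$\Big\|\Psi(u^\theta)-\Psi(u^*)-\varepsilon\sum_j\theta_jy^j\Big\|<\varepsilon\Gamma\qquad\text{for all }\theta.\tag{C.5}$$
*Then some $\eta\in\mathcal M$ satisfies $\langle\eta,\Psi(u^*)+y\rangle\ge-\Gamma_0$ for all $y\in\mathcal V$.*

*Proof.* By compactness of $\mathcal M$, it suffices to treat finitely many $y^j$, with $\Gamma>\Gamma_0$ in place of $\Gamma_0$. The set $\mathcal C=\Psi(u^*)+\operatorname{conv}\{y^j\}+\mathcal K$ is closed and convex. If it omits a point of norm at most $\Gamma$, separation gives a unit functional $\eta$ that is at least $-\Gamma$ on $\mathcal C$. This functional is non-negative on $\mathcal K$, and we are done.

Otherwise, for each vertex $z$ of the cube $[-\Gamma,\Gamma]^{n_h}$ there is $\theta(z)\in\Delta_s$ with
$$\Psi(u^*)+\sum_j\theta_j(z)y^j\in(-\Gamma,z,-\Gamma\mathbf 1)-\mathcal K .$$
Multilinear interpolation extends $\theta(\cdot)$ continuously to the cube and preserves this inclusion. Since $\Psi(u^*)\in-\mathcal K$, (C.5) places $\Psi(u^{\theta(z)})$ at distance less than $\varepsilon\Gamma$ from $\varepsilon(-\Gamma,z,-\Gamma\mathbf 1)-\mathcal K$.

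So $u^{\theta(z)}$ has smaller cost than $u^*$, and its trajectory $x^z$ satisfies $g<0$ and $|h(x^z(1))-\varepsilon z|_\infty<\varepsilon\Gamma$. The continuous map $z\mapsto z-h(x^z(1))/\varepsilon$ sends the cube into itself, and by Brouwer's theorem it has a fixed point. There $h(x^z(1))=0$, which contradicts optimality. ∎

### C.2. Proof of Theorem 3.2

Let $\mathcal Q$ be the set of weak* limits $Q=\lim_n w_nw_n^\top$, where $u^*+w_n\in\mathcal U$ and $w_n\to0$ weak* in $L^\infty$. Write $\mathbf f_{vv}[Q]=\sum_{k,l}\mathbf f_{v_kv_l}Q_{kl}$. Let $\mathcal V$ consist of the vectors $\mathsf L\xi$ with
$$\xi=\mathbf f_v\,(u-u^*),\quad u\in\mathcal U,\qquad\text{or}\qquad\xi=\tfrac12\mathbf f_{vv}[Q],\quad Q\in\mathcal Q .$$
We verify the hypothesis of Lemma C.1 with $\Gamma_0=0$.

Let $\xi^j$ come from a control $u^j$ for $j\le s'$, and from a sequence $(w^j_n)$ for $s'<j\le s$. Passing to subsequences one index $j$ at a time, we may assume that $w^j_n(w^l_n)^\top\to0$ weak* for $j\ne l$. Put
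$$u^\theta=u^*+\varepsilon\sum_{j\le s'}\theta_j(u^j-u^*)+\sum_{j>s'}\sqrt{\varepsilon\theta_j}\;w_n^j .$$
For small $\varepsilon$ this is a convex combination of members of $\mathcal U$, so it lies in $\mathcal U$.

Expand $\mathbf f$ to second order in $v$. The remainder is $o(\varepsilon)$ uniformly in $t,\theta,n$. Bounded weak* null sequences tend to zero in $|\cdot|_*$, so
$$\limsup_{n\to\infty}\,\max_\theta\Big|\mathsf d_{u^\theta}\mathbf f-\varepsilon\sum_j\theta_j\xi^j\Big|_*=o(\varepsilon).$$
Also $\|\mathsf d_{u^\theta}\mathbf f_x\|_\infty=O(\sqrt\varepsilon)$. By (C.1), for any $\Gamma>0$ we obtain (C.5) by taking $\varepsilon$ small and then $n$ large.

Lemma C.1 now provides $\eta$. Taking $\xi=0$ in (C.3) gives $\mathcal D_g=0$. The other choices of $\xi$ give
$$\int\langle H^0_v,u-u^*\rangle\,dt\le0\quad(u\in\mathcal U),\qquad\int H_{vv}[Q]\,dt\le0\quad(Q\in\mathcal Q).\tag{C.6}$$
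Barycenters of members of $\mathcal R$ lie in $\mathcal U$. Hence the first inequality and Lemma A.2, with $\varphi=\langle H^0_v(t),v\rangle$, yield $\mu$ with
$$\int\max_{v\in U}\langle H^0_v-\mu_a,v-u^*\rangle\,dt+\mathcal D_F=0 .$$
The integrand and $\mathcal D_F$ are non-negative. This proves (PMP-v) and (PMP-vi).

Suppose that (PMP-vii) fails. By measurable selection and scaling, there are $\gamma>0$, a set $E$ with $|E|>\delta$, and a measurable $b$ vanishing outside $E$ such that
$$u^*\pm b\in U,\qquad\langle H_{vv}b,b\rangle=\gamma\quad\text{on }E.$$
The control $\nu=\frac12[u^*+b]+\frac12[u^*-b]$ lies in $\mathcal R$. By Theorem 3.1 there are $\nu^n\to\nu$ in $\mathcal R$ with $|S(\nu^n)|\le\delta$. Then $w_n=\bar\nu^n-u^*$ tends to zero weak*, and along a subsequence $w_nw_n^\top$ tends to some $Q\in\mathcal Q$.

Since $\nu^n\to\nu$,
$$\iint\operatorname{dist}\big(v-u^*(t),\{\pm b(t)\}\big)\,\nu^n_t(dv)\,dt\to0 .$$
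By Jensen's inequality, the distance from $w_n$ to the segment $[-b,b]$ tends to zero in $L^1$. The integral over $\mathbb T\setminus S(\nu^n)$ of the distance from $w_n$ to $\{\pm b\}$ also tends to zero. The quadratic form $H_{vv}(t)$ is uniformly bounded and non-negative on the segment, and for $t\in E$ it equals $\gamma$ at the endpoints. Therefore
$$\int H_{vv}[Q]\,dt=\lim_n\int\langle H_{vv}w_n,w_n\rangle\,dt\ge\gamma\,(|E|-\delta)>0,$$
which contradicts (C.6). ∎

### C.3. Proof of Theorem 3.3

Take $\mathcal V=\{\mathsf L\,\mathsf d_\nu\mathbf f:\nu\in\mathcal R\}$. For $\nu^1,\dots,\nu^s\in\mathcal R$ and $\varepsilon\in(0,1]$, put
$$\nu^\theta=\sum_j\theta_j\big((1-\varepsilon)[u^*]+\varepsilon\nu^j\big).$$
By (C.1), $\Psi(\nu^\theta)$ is within $C_2\varepsilon^2$ of $\Psi(u^*)+\varepsilon\sum_j\theta_j\mathsf L\,\mathsf d_{\nu^j}\mathbf f$.

We claim that for every $\gamma>0$ there is a continuous family $u^\theta\in\mathcal U$ with
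$$\|\Psi(u^\theta)-\Psi(\nu^\theta)\|\le C_1\delta+\gamma,\qquad C_1=2C_0\max|\mathbf f| .$$
If $\delta=0$, this follows from Theorem 3.1 and the uniform continuity of $\Psi$.

Let $U$ be convex. The first paragraph of the proof of Theorem 3.1 and Proposition B.3 give a polynomial family $\lambda^\theta$ with $I_\alpha(\lambda^\theta)\le\delta+6\alpha$ and $\|\Psi(\sum_i\lambda^\theta_i[v_i])-\Psi(\nu^\theta)\|\le\gamma/2$. Put $u^\theta=\sum_i\lambda_i^\theta v_i\in\mathcal U$, and compare it with $\sum_i\lambda^\theta_i[v_i]$ by (C.2). Outside a set of measure $\delta+6\alpha$, one weight exceeds $1-\alpha$. There the integrand in (C.2) tends to zero uniformly as $\alpha\to0$, by uniform continuity of $\mathbf f$. Elsewhere it is at most $2\max|\mathbf f|$. The claim follows for small $\alpha$.

Put $C=C_1+C_2$ and let $\Gamma>C\sqrt\delta$. Choose $\varepsilon=\sqrt\delta$ if $\delta>0$, and choose $\varepsilon$ small if $\delta=0$. Then $C_1\delta+C_2\varepsilon^2<\varepsilon\Gamma$, so (C.5) holds for small $\gamma$. Lemma C.1 and (C.3) give $\eta\in\mathcal M$ with
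$$\mathcal D_g+\int_0^1\mathsf d_\nu H^0\,dt\le C\sqrt\delta\qquad\text{for all }\nu\in\mathcal R .$$
Now (C.4) completes the proof. ∎

## Appendix D. Proofs of Corollaries

*Proof of Corollary 3.7.* Take $\eta^c=1$. The linearization is exact, so (C.3) gives $J(\nu)-J(u^*)=-\int\mathsf d_\nu H^0\,dt$ for every relaxed control. Let $\nu\in\mathcal R$ have $|S(\nu)|\le\delta$. Its barycenter lies in $\mathcal U$, and therefore
$$\int\mathsf d_\nu H^0\,dt\le\int\mathsf d_{\bar\nu}H^0\,dt+\rho\delta=J(u^*)-J(\bar\nu)+\rho\delta\le\rho\delta .$$
By Theorem 3.1 this bound extends to all of $\mathcal R$. Apply (C.4). ∎

*Proof of Corollary 3.8.* Combine Theorem 3.3 with Proposition 4.2(a). Since $D=\sup_L\mathsf n(L)/L$, we have $\delta=0$ exactly when $\mathsf n(L)=0$ for all $L$. ∎

## Appendix E. Proofs of the Propositions in §4

*Proof of Proposition 4.1.* Take a simplex that contains $\xi$ in its interior and has vertices $\xi^j\in\mathcal A$. Let $u^j\in\mathcal U'$ reach $\xi^j$, and let $\nu^j\in\mathcal R$ have barycenter $u^j$. Then $\sum\theta_j\nu^j$ reaches $\sum\theta_j\xi^j$. For the family $\tilde\nu^\theta$ of Theorem 3.1, the final state is continuous in $\theta$ and uniformly close to $\sum\theta_j\xi^j$. By Brouwer's theorem it equals $\xi$ for some $\theta$. The barycenter $u$ of that $\tilde\nu^\theta$ has the same trajectory, which proves (a).

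In (b), $V_1\le V_0$ because $|u|\le1$. The function $V_1$ is convex, hence continuous at $\xi$. Given $\gamma>0$, take the simplex so small that we can choose $\int|u^j|\le V_1(\xi)+\gamma$. Use $\nu^j=|u^j|\,[\operatorname{sgn}u^j]+(1-|u^j|)[0]$. For a sufficiently close approximation,
$$|\{u\ne0\}|\le\iint|v|\,d\tilde\nu^\theta_t\,dt+|S(\tilde\nu^\theta)|\le V_1(\xi)+2\gamma+\delta.\qquad∎$$

The next lemma adapts Beurling's sampling theorem to several inputs. The method of proof is that of [Beu89, OU16].

**Lemma E.1.** *Let $0<\tau_1<\delta$ and $b(t)=(e^t,e^{2t},\dots,e^{mt})$. There is $A>0$ such that $\|\phi\|_2^2\le A\|u-\phi b\|_2^2$ whenever $\phi\in L^2$ is supported in $[0,\tau_1]$ and $u\in L^2$ satisfies (2.2).*

*Proof.* Fix $\tau_2\in(\tau_1,\delta)$ and put $\Sigma=\{n+ik/2\pi:n\in\Lambda_k,\ 1\le k\le m\}$. We first show that
$$\sup_{\mathbb R}|G|\le A_1\sup_\Sigma|G|\tag{E.1}$$
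for all entire $G$ of exponential type at most $\pi\tau_2$ that are bounded on $\mathbb R$. Such functions satisfy $|G(z)|\le e^{\pi\tau_2|\operatorname{Im}z|}\sup_{\mathbb R}|G|$.

If no $A_1$ works, there are such functions $G_j$ with $\sup_{\mathbb R}|G_j|=1$ and $\sup_\Sigma|G_j|\to0$. Choose integers $n_j$ with $\max_{[0,1]}|G_j(\cdot+n_j)|\ge\frac12$. Along a subsequence, $G_j(\cdot+n_j)$ converges locally uniformly to some $G\not\equiv0$, and the indicator functions of the sets $\Lambda_k-n_j$ converge pointwise.

Then $G$ has at least $\mathsf n(2L+1)$ zeros in $[-L,L]+i[0,m/2\pi]$ for every $L$. So it has at least $(2D-o(1))R$ zeros in $\{|z|\le R\}$. Jensen's formula gives
$$(2D-o(1))R\le\frac1{2\pi}\int_0^{2\pi}\pi\tau_2R\,|\sin\vartheta|\,d\vartheta+O(1)=2\tau_2R+O(1).$$
This contradicts $\tau_2<D$ and proves (E.1).

Now put $\Phi(z)=\int_0^{\tau_1}\phi(t)e^{-2\pi iz(t-\tau_1/2)}\,dt$. This function has type at most $\pi\tau_1$, and $\|\Phi\|_{L^2(\mathbb R)}=\|\phi\|_2$. For $y\in\mathbb R$, apply (E.1) to $\Phi(z)\,\mathsf s(z-y)$, where $\mathsf s(z)=\sin(az)/(az)$ and $a=\pi(\tau_2-\tau_1)$. This gives
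$$|\Phi(y)|^2\le A_1^2\sum_{z\in\Sigma}|\Phi(z)|^2\,|\mathsf s(z-y)|^2.$$
Integrating in $y$, we obtain $\|\phi\|_2^2\le A\sum_{z\in\Sigma}|\Phi(z)|^2$. For $n\in\Lambda_k$,
$$|\Phi(n+ik/2\pi)|\le\big|\widehat{\phi b^{(k)}}(n)\big|=\big|\widehat{(u-\phi b)^{(k)}}(n)\big|.$$
Bessel's inequality finishes the proof. ∎

*Proof of Proposition 4.2.* Take $\tau_1\in(\tau,\delta)$, and let $A$ and $b$ be as in Lemma E.1. Let $\chi$ be smooth, equal to $1$ on $[0,\tau]$ and to $0$ on $[\tau_1,1]$. Put $y_0=e^{-m}$, so that $\pm y_0b(t)\in U$, and put $\omega=\pi/(2y_0)$. Define
$$\beta(t,v)=\chi(t)\frac{\langle v,b(t)\rangle}{|b(t)|^2},\qquad c(t,v)=2A\omega^2\,|v-\beta(t,v)b(t)|^2-\sin^2\big(\omega\beta(t,v)\big).$$
For $u\in\mathcal U$ and $\phi(t)=\beta(t,u(t))$, Lemma E.1 gives
$$J(u)\ge2A\omega^2\|u-\phi b\|_2^2-\omega^2\|\phi\|_2^2\ge A\omega^2\|u-\phi b\|_2^2\ge\omega^2\|\phi\|_2^2 .$$
So $J(u)\ge0$, with equality only for $u=0$.

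Every lift has $\eta^c=1$ and $p=0$. The Hamiltonian is a concave function of $v$ plus a function with values in $[0,1]$, so $\rho\le1$. For $t\le\tau$,
$$H(t,0,yb(t))=\sin^2(\omega y)-y\,\langle\mu_a(t),b(t)\rangle .$$
This vanishes at $y=0$, has positive second derivative there, and is at least $1$ at one of $y=\pm y_0$. This proves (a).

For (b), let $\nu_t=\frac12[y_0b(t)]+\frac12[-y_0b(t)]$ for $t\le\tau$, and $\nu_t=[0]$ for $t>\tau$. Then $\nu\in\mathcal R$ and $J(\nu)=-\tau$. If $\nu^n\to\nu$ in $\mathcal R$, then $0\le J(\bar\nu^n)\le J(\nu^n)+|S(\nu^n)|$, because $\rho\le1$. Let $n\to\infty$. ∎

*Proof of Proposition 4.3.* Put $\gamma=(8q)^{-1/2}$ and $a(t)=\frac34+\frac14\cos2\pi qt$. The distribution of $a$ has no atoms. So we can fix $0<w\le1/(16q)$ such that, for every $y\in\mathbb R$, the set
$$E_y=\{t:|a(t)-y/k|\le2qw\text{ for some }k\in\{1,\dots,q\}\}$$
has measure at most $\frac12$. Define
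$$\ell(t,v)=\min\big\{1,\;v/w,\;|v-a(t)|/w-\gamma\big\}.$$
Then $\ell(t,0)=0$ and $\ell(t,a(t))=-\gamma$. If $\ell<1$, then $v$ is within $2w$ of $0$ or of $a(t)$. If $\ell<0$, then $v>\frac14$. Hence $\ell\ge\mathbf 1_{\{\ell=1\}}-4\gamma v$.

Let $u\in\mathcal U$ have mean $\xi$, so that $J(u)=\int\ell(t,u(t))\,dt+\xi^2$. If $q\xi\le\frac14$, then $u\le\frac14$ by (4.1), and $J(u)\ge0$.

Let $q\xi>\frac14$, and suppose that $\ell<1$ along $u$ at all the $q$ times $t+j/q$. Since $a$ has period $1/q$, (4.1) gives $|q\xi-ka(t)|\le2qw\le\frac18$ for some $k\in\{0,\dots,q\}$. Then $k\ge1$, and so $t\in E_{q\xi}$. It follows that $\ell(t,u(t))=1$ on a set of measure at least $1/(2q)$. Therefore
$$J(u)\ge\frac1{2q}-4\gamma\xi+\xi^2\ge\frac1{2q}-4\gamma^2=0 .$$

Thus $u^*=0$ is optimal. Every lift has $\eta^c=1$, $p=0$ and $H^0(t,0,v)=-\ell(t,v)$. The relaxed control $\nu$ carried by $\{0,a(t)\}$ with barycenter $\frac12$ lies in $\mathcal R$, and $\int\mathsf d_\nu H^0\,dt\ge\gamma/2=\sqrt{\delta/32}$. Apply (C.4). ∎

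*Proof of Proposition 4.4.* Let $\varkappa$ be a non-atomic probability measure on a closed null set $P\subset\mathbb T$. Put $u^*(t)=(\cos2\pi t,\sin2\pi t)$ and
$$U=\{v\in\mathbb R^2:|v|\le2,\ \langle v,u^*(t)\rangle\le1\text{ for all }t\in P\}.$$
This convex set contains the unit disc, and $u^*(t)$ is interior to it for $t\notin P$.

By Wiener's theorem, the Fourier coefficients of the non-atomic measure $u^*\varkappa$ tend to zero in mean square. So there are windows $W_j$ of length $j$ on which their moduli sum to at most $2^{-j}$. Put
$$W=\{0,\pm1\}\cup\bigcup_j(\pm W_j),\qquad\Lambda_1=\Lambda_2=\mathbb Z\setminus W,\qquad a=\sum_{n\in W}\widehat{u^*\varkappa}(n)\,e_n .$$
Then $\delta=0$, and $a$ is continuous and $\mathbb R^2$-valued. Take $c=-\langle a(t),v\rangle$. For $u\in\mathcal U$,
$$\int\langle a,u\rangle\,dt=\lim_n\int\langle u^*,F_n*u\rangle\,d\varkappa\le1,$$
with equality for $u=u^*$. So $u^*$ is optimal.

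Every lift has $H=\langle a-\mu_a,v\rangle$. If $\mathcal D_H=0$, then $\mu_a=a$, because $u^*$ is interior almost everywhere. Lemma A.2 then gives $\sigma(\mu)\ge\int\langle a,u^*\rangle\,dt=1$, so $\mu_s\ne0$. ∎
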